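# Learning the Frequency of One's Own Element using Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ nodes holds a data element and wants to know how many nodes hold the same one. We study this problem under uniform gossip, where $N$ is known and each contact carries a request and a reply of $O(\log N)$ bits. Up to polylogarithmic factors, we show that $\sqrt{N/\lambda}$ rounds are necessary and sufficient for every node to learn its element's frequency with additive error less than $\lambda$, for all $1\le\lambda\le N/3$. Deciding whether this frequency is at least $k$ or at most $k-\lambda$ takes $\sqrt{N/k}$ rounds whenever $\sqrt k\le\lambda<k$. The lower bounds allow arbitrary coding, shared randomness and unlimited memory. We also show that replies are essential when $k\ge N^{2/3}$ and $\lambda\le k/2$. Finally, every repeated element can be detected at some node in $O(N^{1/3}\log N)$ rounds, which is polynomially faster than its holders can be told.

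## 1 Introduction

Lahiri and Tirthapura [1] introduced the problem of finding frequent elements by gossip. Given a threshold $k$ and an error $\lambda$, their algorithm informs every node of every element with at least $k$ occurrences. There may be $N/k$ such elements, so every node may have to receive about $N/k$ words.

In their applications, a node often has no use for the whole list. A router that forwards traffic to a server needs to know whether that server is under attack. A peer that stores a file needs to know whether that file is rare. This suggests a question: *how long must gossip run until every node knows whether its own element is frequent?*

The answer at each node is now a single bit, so the size of the output gives no lower bound. There is no narrow cut either, since about $N/2$ contacts cross any balanced cut in each round. The remaining obstacle is that a node cannot choose its partners. We determine the cost of this obstacle.

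Our results hold in the request–reply model of Section 2, with $O(\log N)$-bit messages. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $N$.

| Task | Range | Rounds |
|---|---|---|
| Own frequency, error below $\lambda$ | $1\le\lambda\le N/3$ | $\tilde\Theta(\sqrt{N/\lambda})$ |
| Own frequency $\ge k$ or $\le k-\lambda$ | $\sqrt k\le\lambda<k$ | $\tilde\Theta(\sqrt{N/k})$ |
| The same test without replies | $\lambda\le k/2$, $k\le N/2$ | $\tilde\Omega(\min\{N/k,\,N^{1/3}\})$ |
| Each repeated element found at some node | all inputs | $\tilde O(N^{1/3})$ |

The first row shows that exact frequencies take $\tilde\Theta(\sqrt N)$ rounds, and that error $\psi N$ takes $\tilde\Theta(1/\sqrt\psi)$ rounds. The second row covers the whole range $k^{3/4}\le\lambda<k$ analyzed in [1]. For $\lambda<\sqrt k$ our bounds on the threshold test are $\tilde O(\sqrt N/\lambda)$ and $\tilde\Omega(\sqrt{N/k})$, and we do not close this gap.

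The main technical contribution is the lower bound. We reveal the complete histories of a few random nodes, including their futures. We then show that a real contact teaches a node little more than one additional revealed history would.

### 1.1 Related Work

Gossip with two-way exchanges goes back to Demers *et al.* [2]; see also Karp *et al.* [3]. Kempe, Dobra and Gehrke [4] compute sums and quantiles by gossip.

The sketches of [1] have $\tilde O(Nk/\lambda^2)$ words for an absolute threshold, and $\tilde O(1/\psi^2)$ words for error $\psi N$. Cafaro, Epicoco and Pulimeno [5] gossip summaries with $O(1/\psi)$ counters. Haeupler, Mohapatra and Su [6] let every node estimate its own rank within $\psi N$ in $\tilde O(1/\psi)$ rounds. In each case the communication per node is at least linear in $1/\psi$.

Su and Vu [7] approximate the $p$-th frequency moment of a general input in $\tilde O(N^{1-2/p})$ rounds. They point out that their cut-based lower bounds for fixed networks do not carry over to gossip. In [6, 7] a contact is a single push or pull, which is weaker than a request with a reply. Araya and Sudo [8] detect a repeated element in $\tilde O(\sqrt N)$ parallel time in population protocols, under a memory restriction that we do not impose.

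Sending data and queries to random nodes so that they meet is a standard technique [9, 10], and it is the first step of our algorithm. By itself it needs about $N/\lambda$ rounds to estimate large frequencies within $\lambda$. We gain the square root by averaging among the holders of each element. Such averaging preserves the mean only in expectation, a situation studied by Frasca and Hendrickx [11].

Mullender and Vitányi [12] prove square-root lower bounds for match-making, where postings and queries must meet at a node. Our bounds assume nothing about what messages contain. The proof borrows the idea of conditioning on a random number of random coordinates from Montanari [13] and Raghavendra and Tan [14]. It also uses the fact, familiar from Raz [15], that a short message disturbs many independent variables only slightly on average.

### 1.2 Organization of the Paper

Section 2 defines the model. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 treats gossip without replies, global statistics and repeated elements. Proofs that are only sketched in the text appear in full in the appendices.

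## 2 Model

The nodes are numbered $1,\dots,N$. Unlike [1], we assume that $N$ is known, and we take it to be sufficiently large. Node $i$ holds an element $x_i\in\{1,\dots,N^c\}$, for a constant $c\ge2$. The frequency $f_v$ is the number of *holders* of $v$, and we write $f(i)=f_{x_i}$. The parameters $k$ and $\lambda$ are positive integers.

**Threshold Problem.** Given $\lambda<k\le N$, node $i$ must answer "frequent" if $f(i)\ge k$, and "infrequent" if $f(i)\le k-\lambda$.

**Estimation Problem.** Given $\lambda$, node $i$ must output $f(i)$ with error less than $\lambda$.

**Time Model.** In each *round*, every node calls an independent, uniformly random node. The caller sends a request and the callee sends a reply, each of at most $B\ge\log_2N$ bits. Both parties see the other's number before composing their messages, but no node can choose its partner. A message depends on its sender's state at the start of the round, and a reply may also depend on the request it answers. A *push algorithm* sends no replies. Memory and local computation are unrestricted.

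The lower bounds are proved in the *asynchronous* model. In each *step*, one call $(u,w)$ is drawn uniformly from $[N]^2$, and the nodes know the step number.

**Lemma 1.** *An algorithm with $T\le N$ rounds can be simulated in $TN\lceil3\ln N\rceil$ asynchronous steps, with additional error probability at most $1/N$. Push algorithms remain push algorithms.*

*Proof.* Assign a block of $N\lceil3\ln N\rceil$ steps to each round. Each node uses its first outgoing call in the block and marks later ones as void. Messages are computed from the states at the start of the block. Some node makes no call in a given block with probability at most $N^{-2}$. ∎

**Performance Metrics.** We count rounds. Our algorithms use $B=O(\log N)$, and with high probability they are correct at all nodes simultaneously. Our lower bounds apply to every algorithm that is *weakly correct*: on every input, each individual node is correct with probability at least $2/3$.

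## 3 Estimating One's Own Frequency

Suppose every node leaves its element at $T$ random nodes, and then asks $T$ random nodes how many copies of that element they have. Put $\theta=N/T^2$. A holder of an element of frequency $f$ obtains an unbiased estimate of $f$ with variance at most $f\theta$.

The estimates of the $f$ holders are uncorrelated, so their mean has variance at most $\theta$. The holders cannot compute this mean exactly, because a holder never learns who has read its value. It suffices, however, for each holder to average its value repeatedly with that of a random holder. Figure 1 gives the algorithm.

---

**Input:** element $x_i$ and an integer $T$ with $24\ln N\le T\le N$. Let $\theta=N/T^2$ and $J=\lceil2\log_2N\rceil$.

1. **Initialization**
   - (a) For $T$ rounds, send $x_i$ to the partner, which stores it.
   - (b) For $T$ rounds, ask the partner how many copies of $x_i$ it has stored.
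   - (c) Set $y_i$ to $\theta$ times the sum of the replies.
2. **Gossip.** Run $J$ phases, each starting with an empty store.
   - (a) For $T$ rounds, send $(x_i,y_i)$ to the partner, which stores it.
   - (b) For $T$ rounds, send $x_i$. The partner replies with the value of a uniformly random stored pair whose element is $x_i$, if it has one.
   - (c) If there was a nonempty reply, and the first was $y$, set $y_i\leftarrow(y_i+y)/2$.
3. **Query.** Run steps 1 and 2 independently $M$ times, where $M$ is the least odd integer at least $24\ln N$. Let $\rho_i$ be the median of the initial values of $y_i$, and $z_i$ the median of its final values.

**Fig. 1.** The algorithm at node $i$

---

### 3.1 Analysis

Fix an element of frequency $f$. Let $\bar y$ be the mean of its holders' values, and let $V=\frac1f\sum_i(y_i-\bar y)^2$, where the sum is over the holders.

**Lemma 2.** *After initialization, the holders' values are uncorrelated. Each has mean $f$ and variance at most $f\theta$.*

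*Proof.* There are $fT$ stored copies of the element, and its holders make $fT$ calls in step 1(b). For each copy and each call, consider the indicator that the call reaches the node storing the copy. These indicators have mean $1/N$ and are pairwise independent. Each $y_i$ is $\theta$ times a sum of $fT^2$ of them, and different holders use disjoint sets of indicators. ∎

In an *ideal phase*, each holder continues step 2(b) until it receives a nonempty reply.

**Lemma 3.** *Given the current values, an ideal phase produces $\bar y'$ and $V'$ with*
$$E[\bar y']=\bar y,\qquad E[(\bar y'-\bar y)^2]\le\frac{5V}{2f},\qquad E[V']\le\frac V2 .$$
*If $f\ge24\theta\ln N$, the real phase agrees with the ideal phase on these holders with probability at least $1-2/N^2$.*

*Sketch of proof:* Each holder reads a uniformly random copy. Two holders read the same copy with probability $O(1/f)$, and otherwise their readings are not positively correlated. □

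**Theorem 1.** *The algorithm in Figure 1 takes $O(T\log^2N)$ rounds. With probability at least $1-1/N$, every node $i$ satisfies the following.*

1. $|\rho_i-f(i)|\le2\sqrt{f(i)\theta}$.
2. *If $f(i)\ge24\theta\ln N$, then $|z_i-f(i)|\le8\sqrt\theta$.*

*Sketch of proof:* The spread $V$ halves in expectation in each phase. The mean $\bar y$ is a martingale whose increments have total variance $O(\theta)$. □

The error in part 2 is $8\sqrt N/T$, however large the frequency is. Suitable choices of $T$ give the upper bounds.

**Theorem 2.** *With probability at least $1-1/N$, the threshold problem is solved in $\tilde O(\sqrt{N/k}+\sqrt N/\lambda)$ rounds, and the estimation problem with $\lambda\le N$ in $\tilde O(\sqrt{N/\lambda})$ rounds. In particular, all nodes can learn their exact frequencies in $\tilde O(\sqrt N)$ rounds.*

## 4 The Lower Bound

Let $m=\lfloor N/k\rfloor$, and let $Z_1,\dots,Z_m$ be independent uniform signs. Form $m$ disjoint blocks of $k$ nodes. One node $o_j$ of block $j$, its *owner*, always holds $j$. The other nodes of the block hold $j$ if $Z_j=1$, and hold $m+j$ otherwise. Leftover nodes hold distinct elements larger than $2m$. The owner's frequency is $k$ or $1$ according to $Z_j$, so the owner must learn $Z_j$.

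Consider an asynchronous algorithm with $n=TN$ steps, where $1\le T\le N$ is an integer. By averaging, we may fix all its coins without decreasing its average success probability over the owners.

The *history* $H_u^\tau$ consists of $u$'s element and a record of each call involving $u$ up to step $\tau$. A record contains the step number, the two endpoints and the messages. Write $H_u=H_u^n$. A record takes $O(B)$ bits, and $u$ takes part in at most $2T$ calls in expectation. Hence every $H_u$ has entropy at most some $L=O(TB)$.

Let $a_1,a_2,\dots$ be uniform nodes, independent of each other and of the execution. Define
$$W_r=(a_1,H_{a_1},\dots,a_r,H_{a_r}),\qquad \Phi(\tau,r)=\sum_{j=1}^mE\Big[E[Z_j\mid H_{o_j}^\tau,W_r]^2\Big].$$
Thus $\Phi$ measures what the owners would know at step $\tau$ if they were also shown $r$ random *final* histories. It lies in $[0,m]$ and is nondecreasing in $r$.

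### 4.1 Analysis

Let $c_\tau$ be the call at step $\tau$, and let $G_\tau$ consist of the input and $c_1,\dots,c_\tau$. The following lemma compares one more step with one more revealed history.

**Lemma 4.** *For all $1\le\tau\le n$ and $r\ge0$,*
$$\Phi(\tau,r)-\Phi(\tau-1,r)\le\frac4N\big(\Phi(\tau-1,r+1)-\Phi(\tau-1,r)\big)+144\,I(c_\tau;W_r\mid G_{\tau-1}).$$

*Sketch of proof:* Suppose $c_\tau$ were independent of $W_r$. An owner would then take part in it with probability about $2/N$, and would learn at most the history of a random node. The last term pays for the actual dependence. It is paid only twice over all $j$, because a call involves at most two owners. □

**Theorem 3.** *For all $\lambda<k\le N$, a weakly correct algorithm for the threshold problem needs*
$$\Omega\!\left(\frac{1}{\log N}\sqrt{\frac{N}{kB}}\right)$$
*rounds. For $\lambda\le N/3$, the same bound with $\lambda$ in place of $k$ holds for the estimation problem. Both bounds allow shared randomness.*

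*Sketch of proof:* Sum Lemma 4 over $\tau$ and average over $r<R$. The information terms add up to $O(RL)$, and the differences in $r$ telescope. This gives $\Phi(n,0)=O(RTB+Tm/R)$. Now take $R$ to be a large multiple of $T$. □

## 5 Extensions

### 5.1 Gossip without Replies

The algorithms of [1] only push. Replies cannot be removed from Theorem 2, even if a sender may tailor its message to the receiver's number.

**Theorem 4.** *For $\lambda\le k/2$ and $k\le N/2$, a weakly correct push algorithm for the threshold problem needs*
$$\Omega\!\left(\frac1{\log N}\min\left\{\frac N{kB},\Big(\frac NB\Big)^{1/3}\right\}\right)$$
*rounds.*

*Sketch of proof:* We give many nodes independent random elements. For a typical such node, the incoming messages are nearly independent of its element, so they must answer the question for many elements at once. □

For $\lambda=\lfloor k/2\rfloor$, the sample of [1] has $\tilde O(N/k)$ elements, which can be broadcast one at a time. So for $N^{2/3}\le k\le N/2$ and $B=\Theta(\log N)$, that approach is optimal among push algorithms up to polylogarithmic factors, even though each node wants only one bit.

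### 5.2 The Number of Distinct Elements

**Corollary 1.** *Let $g$ map $\{1,\dots,N\}$ to nonnegative integers of size $N^{O(1)}$. With high probability, all nodes can compute $\sum_{v:f_v>0}g(f_v)$ exactly in $\tilde O(\sqrt N)$ rounds.*

*Proof.* The sum equals $\sum_ig(f(i))/f(i)$. By Theorem 2, node $i$ can compute its own term, which it rounds to a multiple of $1/(8N)$. Push-sum [4] computes a sum of polynomially bounded nonnegative values within $1/4$ at all nodes, with high probability, in $O(\log N)$ rounds with $O(\log N)$-bit messages. The total error is below $1/2$, so rounding gives the exact value. ∎

This covers the number of distinct elements and every fixed frequency moment. For $p>4$, the exact $p$-th moment takes fewer rounds than the approximation of [7] on general inputs, at the price of using requests with replies.

### 5.3 Finding Repeated Elements

By Theorem 3 with $k=2$, nodes need $\tilde\Omega(\sqrt N)$ rounds to learn whether their own elements are repeated. It is much cheaper to discover every repetition somewhere in the network.

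**Theorem 5.** *There is an algorithm with $O(N^{1/3}\log N)$ rounds in which, with high probability, every element of frequency at least $2$ is reported by some node. No other element is ever reported.*

*Sketch of proof:* After the elements are scattered, each node collects only records from one hash class. This raises the expected number of nodes at which two given records meet from about $T^2/N$ to about $T^3/N$. □

With one further broadcast, all nodes know whether the elements are distinct. We do not know whether the exponent $1/3$ is optimal. The proof of Theorem 3 needs many independent answers at prescribed nodes, and it gives no bound for this problem or for Corollary 1.

## A Proofs from Section 3

**Proof of Lemma 3.** Step 2(a) places $fT$ copies at independent uniform nodes. Let $Y$ be the number of nodes that receive a copy. Put $s=\min\{fT,N\}/8$, so that $s\ge3\ln N$ and $s\ge f/8$. With $s'=\lfloor s\rfloor$,
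$$\Pr[Y\le s]\le\binom N{s'}\Big(\frac{s'}N\Big)^{fT}\le e^{s'}\Big(\frac{s'}N\Big)^{fT-s'}\le e^s8^{-7s}\le N^{-3}.$$
In particular, $E[1/Y]\le8/f+N^{-3}\le9/f$.

Given the placement, each holder $i$ in an ideal phase independently picks a uniform occupied node, and then a uniform copy $e(i)$ at that node. For $i\ne i'$, it follows that $\Pr[e(i)=e(i')]\le E[1/Y]\le9/f$.

Shift the values so that $\bar y=0$, and let $w_i$ be the value on copy $e(i)$. The joint law of the $e(i)$ is invariant under permutations of the copies. Hence $E[w_i]=0$ and $E[w_i^2]=V$. By the same symmetry, the conditional mean of $w_iw_{i'}$ is $V$ given $e(i)=e(i')$, and is $-V/(fT-1)\le0$ given $e(i)\ne e(i')$. So $E[w_iw_{i'}]\le9V/f$.

Since $\bar y'=\frac1{2f}\sum_iw_i$, we get $E[\bar y']=0$ and
$$E[\bar y'^2]\le\frac{fV+9fV}{4f^2}=\frac{5V}{2f}.$$
Also
$$E[V']\le\frac1f\sum_iE\Big[\Big(\frac{y_i+w_i}2\Big)^2\Big]=\frac V2.$$

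Finally, suppose $f\ge24\theta\ln N$ and $Y>s$. A given holder receives $T$ empty replies with probability at most
$$e^{-sT/N}=e^{-\min\{f/\theta,\,T\}/8}\le N^{-3}.$$
A union bound over the holders and the event $Y\le s$ completes the proof. ∎

**Proof of Theorem 1.** The algorithm takes $2T(J+1)M=O(T\log^2N)$ rounds. Every value is $\theta2^{-J}$ times an integer between $0$ and $2^JN^3$, so messages have $O(\log N)$ bits.

Consider one run and a node $i$ with $f(i)=f$. By Lemma 2 and Chebyshev's inequality, its initial value is within $2\sqrt{f\theta}$ of $f$ with probability at least $3/4$.

Now let all phases be ideal, and let $\bar y_t,V_t$ be the mean and spread after $t$ phases. Lemma 2 gives $E[(\bar y_0-f)^2]\le\theta$ and $E[V_0]\le f\theta$. By Lemma 3, $E[V_t]\le2^{-t}f\theta$, and $(\bar y_t)$ is a martingale. Therefore
$$E[(\bar y_J-f)^2]\le\theta+\sum_{t\ge0}\frac52\,2^{-t}\theta=6\theta.$$
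The final value of node $i$ satisfies $E[(y_i-\bar y_J)^2]\le fE[V_J]\le f^22^{-J}\theta\le\theta$. Hence
$$E[(y_i-f)^2]\le(\sqrt6+1)^2\theta<12\theta.$$
If $f\ge24\theta\ln N$, the real final value thus has error above $8\sqrt\theta$ with probability at most $12/64+2J/N^2<1/4$.

By Hoeffding's inequality, each median fails with probability at most $e^{-M/8}\le N^{-3}$. There are $2N$ medians. ∎

**Proof of Theorem 2.** For the threshold problem, take the least integer $T\ge24\ln N$ for which
$$\theta\le\min\{k/(100\ln N),\ \lambda^2/300\}.$$
Then $8\sqrt\theta<\lambda/2$. Assume the conclusions of Theorem 1, and write $f=f(i)$.

- If $f\ge k$, then $\rho_i\ge0.8f\ge k/2$.
- If $f<k/4$, then $\rho_i\le0.35k<k/2$.
- If $f\ge k/4$, then $f\ge24\theta\ln N$, so $|z_i-f|<\lambda/2$.

It is therefore correct to answer "frequent" exactly when $\rho_i\ge k/2$ and $z_i\ge k-\lambda/2$.

For estimation, take the least integer $T\ge24\ln N$ with $\theta\le\lambda/(100\ln N)$. Again $8\sqrt\theta<\lambda/2$, and the three statements hold with $\lambda$ in place of $k$. Output $z_i$ if $\rho_i\ge\lambda/2$, and output $0$ otherwise. In the first case $f\ge\lambda/4$, so the error is below $\lambda/2$. In the second case $f<\lambda$. For $\lambda=1$ only the first case occurs, and rounding $z_i$ gives $f$. ∎

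## B Proofs from Section 4

Information is measured in nats. We use two standard inequalities for distributions $p$ and $q$:
$$\sum_c\big(\sqrt{p(c)}-\sqrt{q(c)}\big)^2\le D(p\|q),\qquad\|p-q\|_1^2\le2D(p\|q).$$
The second, Pinsker's inequality, gives $E[E[Z_j\mid W]^2]\le2I(Z_j;W)$ for any random variable $W$. We also use $\sum_jI(X_j;W)\le I(X_1,X_2,\dots;W)$ for independent $X_j$.

**Proof of Lemma 4.** Let $q$ be the uniform distribution on calls, and let $p$ be the conditional law of $c_\tau$ given $(G_{\tau-1},W_r)$. Since $c_\tau$ is uniform and independent of $G_{\tau-1}$,
$$E[D(p\|q)]=I(c_\tau;W_r\mid G_{\tau-1}).\tag{1}$$

*The gain from a call.* Fix $j$, and put
$$O_j=(H_{o_j}^{\tau-1},W_r),\qquad\mu_j=E[Z_j\mid O_j],\qquad\xi_j=Z_j-\mu_j.$$
Write $E[Z_j\mid H^\tau_{o_j},W_r]=\beta_j(H^\tau_{o_j},W_r)$, and set $\beta_j=0$ on arguments of probability zero. For each possible call $c$, let $H(c)$ be the history that $o_j$ would have after step $\tau$ if $c_\tau=c$. Define
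$$g_j(c)=\beta_j(H(c),W_r)-\mu_j,\qquad F_j(c)=\xi_j^2-(\xi_j-g_j(c))^2=2g_j(c)\xi_j-g_j(c)^2.$$
These are functions of $(G_{\tau-1},W_r)$. Since $|\xi_j|\le2$ and $|\xi_j-g_j(c)|\le2$, we have $|F_j(c)|\le4$ and $|F_j(c)|\le4|g_j(c)|$. The mean squared error of a conditional expectation $\mu$ of $Z_j$ is $1-E[\mu^2]$. Therefore
$$\Phi(\tau,r)-\Phi(\tau-1,r)=\sum_jE\sum_cp(c)F_j(c).\tag{2}$$

*Replacing $p$ by $q$.* Write $c\ni o_j$ if the call involves $o_j$. On all other calls, $g_j$ and $F_j$ take common values $g_j^0$ and $F_j^0$. For $a,b\ge0$ and $|x|\le8$,
$$(a-b)x=(\sqrt a-\sqrt b)^2x+2(\sqrt a-\sqrt b)\sqrt b\,x\le72(\sqrt a-\sqrt b)^2+\frac{bx^2}{64}.$$
Apply this to each $c\ni o_j$, with $a=p(c)$, $b=q(c)$ and $x=F_j(c)-F_j^0$. Here $x^2\le32\big(g_j(c)^2+(g_j^0)^2\big)$. The calls involving $o_j$ have $q$-measure at most $2/N\le1/2$, so
$$\sum_{c\ni o_j}q(c)\big(F_j(c)-F_j^0\big)^2\le32\sum_cq(c)g_j(c)^2.$$
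Since $p$ and $q$ both have total mass one, subtracting $F_j^0$ does not change $\sum_c(p(c)-q(c))F_j(c)$. We obtain
$$\sum_cp(c)F_j(c)\le\sum_cq(c)\Big(2g_j(c)\xi_j-\tfrac12g_j(c)^2\Big)+72\sum_{c\ni o_j}\big(\sqrt{p(c)}-\sqrt{q(c)}\big)^2.\tag{3}$$
Each call involves at most two owners. By (1), the last term of (3), summed over $j$, has expectation at most $144\,I(c_\tau;W_r\mid G_{\tau-1})$.

*The gain under $q$.* If $g$ is a function of a random variable $U$, completing the square gives
$$E\big[2g\xi_j-\tfrac12g^2\big]\le2E\big[E[\xi_j\mid U]^2\big].$$
If $c$ does not involve $o_j$, then $g_j(c)$ is a function of $O_j$, and the right side is zero.

If $c$ is $(o_j,u)$ or $(u,o_j)$, its messages are determined by $H^{\tau-1}_{o_j}$ and $H_u^{\tau-1}$. The latter can be read off $H_u$, so $g_j(c)$ is a function of $(O_j,H_u)$. The right side is then $2\delta_{j,u}$, where $\delta_{j,u}=E[E[\xi_j\mid O_j,H_u]^2]$.

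The node $a_{r+1}$ is uniform and independent of the execution and of $W_r$. By orthogonality of conditional expectations,
$$\frac1N\sum_j\sum_u\delta_{j,u}=\Phi(\tau-1,r+1)-\Phi(\tau-1,r).$$
Each call has $q$-measure $1/N^2$. So the first term on the right of (3), summed over $j$, has expectation at most
$$\frac4{N^2}\sum_{j,u}\delta_{j,u}=\frac4N\big(\Phi(\tau-1,r+1)-\Phi(\tau-1,r)\big).$$
Substituting into (2) proves the lemma. ∎

**Proof of Theorem 3.** At least one round is necessary, and we may assume that the algorithm uses at most $\sqrt N$ rounds. Lemma 1 gives an asynchronous algorithm with $n=TN$ steps, where $T\le N$ is $O(\log N)$ times the number of rounds. After its coins are fixed, the owners guess their signs with average success probability at least $3/5$. The guesses have average correlation at least $1/5$ with the signs, so the Cauchy–Schwarz inequality gives $\Phi(n,0)\ge m/25$.

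The nodes $a_1,\dots,a_r$ are independent of $G_n$, so $I(G_n;W_r)\le rL$. The owners' initial histories are constant. Hence
$$\Phi(0,r)\le2\sum_jI(Z_j;W_r)\le2rL.$$
By the chain rule, we also have $\sum_\tau I(c_\tau;W_r\mid G_{\tau-1})\le rL$. Summing Lemma 4 over $\tau$ now gives
$$\Phi(n,0)\le\Phi(n,r)\le146\,rL+\frac4N\sum_{\tau=1}^n\big(\Phi(\tau-1,r+1)-\Phi(\tau-1,r)\big).$$
Average over $r=0,\dots,R-1$. For each $\tau$, the differences telescope to at most $m$, so
$$\frac m{25}\le146RL+\frac{4Tm}R.$$
With $R=200T$, this yields $m=O(TL)=O(T^2B)$. Since $m\ge N/(2k)$, the first claim follows.

An estimate with error less than $\lambda$ distinguishes frequency $1$ from frequency $2\lambda+1$. The second claim is therefore the case $k=2\lambda+1$ of the same argument. ∎

## C Proofs from Section 5

**Proof of Theorem 4.** As before, pass to an asynchronous algorithm with $n=TN$ steps, $1\le T\le N$, and success probability at least $3/5$.

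*The input.* Let $m=\lfloor N/(2k)\rfloor$. For each $j\le m$, a block of $k$ nodes holds $j$ if $Z_j=1$, and holds $m+j$ otherwise. A further $Q=\lfloor mk/100\rfloor=\Omega(N)$ *query nodes* hold independent uniform elements of $[m]$. The remaining nodes, including node 1, hold distinct elements larger than $2m$.

Let $o$ be a query node. If $Z_{x_o}=1$, its element is frequent. Otherwise its element is infrequent, unless at least $\lfloor k/2\rfloor\ge k/3$ other query nodes hold it. By Markov's inequality, that has probability at most $0.03$. So we can fix the coins in such a way that the query nodes guess $Z_{x_o}$ with average success probability at least $0.57$. Histories still have entropy at most $L=O(TB)$.

*A fictitious schedule.* Let $\Gamma=(c'_1,\dots,c'_n)$ be an independent sequence of uniform calls. Let $W$ consist of the real final histories of node 1 and of all its partners in $\Gamma$. There are at most $3T$ such nodes in expectation. The entropy $K$ of $W$ given $\Gamma$ is thus at most $3TL=O(T^2B)$.

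Fix a query node $o$. Define the *entry* of a call $c$ at step $\tau$ as follows.

- It is blank if $c$ does not involve $o$.
- It is $c$ if $o$ is the caller.
- If $c=(u,o)$ with $u\ne o$, it is $c$ together with the message that $u$ would send to $o$, given its real history $H_u^{\tau-1}$.

Let $A_\tau$ be the entry of $c_\tau$. Since there are no replies, $o$'s guess is a function of $(x_o,A_1,\dots,A_n)$. Extend this function arbitrarily to all sequences of entries.

Let $c''_\tau$ be $c'_\tau$ with the names $1$ and $o$ exchanged, and let $A'_\tau$ be its entry. Every $A'_\tau$ is a function of $(\Gamma,W)$. Define the hybrids
$$Y_\tau=(Z,x_o,A_1,\dots,A_\tau,A'_{\tau+1},\dots,A'_n).$$

*Comparing the hybrids.* Put $U=(G_{\tau-1},A'_{\tau+1},\dots,A'_n)$. There is a function $\varphi$ with $Y_\tau=\varphi(U,c_\tau)$ and $Y_{\tau-1}=\varphi(U,c''_\tau)$, and $\varphi(U,\cdot)$ is constant on calls not involving $o$. The call $c''_\tau$ is uniform and independent of $U$.

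Let $p_\tau$ be the law of $c_\tau$ given $(G_{\tau-1},\Gamma,W)$, which does not depend on $o$. These variables determine $U$. By convexity, the total variation distance satisfies
$$d_{TV}(Y_\tau,Y_{\tau-1})\le E\sum_{c\ni o}|p_\tau(c)-q(c)|.$$
By Pinsker's inequality, the sum of the right side over all $o$ is at most $2\sqrt{2\kappa_\tau}$, where $\kappa_\tau=I(c_\tau;W\mid G_{\tau-1},\Gamma)$. The chain rule gives $\sum_\tau\kappa_\tau\le K$. By the Cauchy–Schwarz inequality, the average over $o$ of $d_{TV}(Y_n,Y_0)$ is at most
$$\frac{2\sqrt{2nK}}Q=O\big(\sqrt{T^3B/N}\big).$$

*The fictitious history.* The elements $x_o$ are independent and uniform given $(Z,\Gamma)$, so $\sum_oI(x_o;W\mid Z,\Gamma)\le K$. Replace $x_o$ in $Y_0$ by a fresh uniform element $x^*$ of $[m]$. By Pinsker's inequality, this changes the law by $O(\sqrt{K/Q})=O(\sqrt{T^3B/N})$ on average over $o$.

Given $\Gamma$, the sequence $A'=(A'_1,\dots,A'_n)$ has entropy $O(TB)$, since it contains at most $T$ messages in expectation. Hence $\sum_jI(Z_j;A',\Gamma)=O(TB)$. By Pinsker's inequality again, any guess of $Z_{x^*}$ from $(x^*,A')$ succeeds with probability at most $\frac12+O(\sqrt{TB/m})$. Altogether,
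$$0.07\le O\Big(\sqrt{T^3B/N}+\sqrt{TB/m}\Big).$$
Thus $T=\Omega(\min\{m/B,(N/B)^{1/3}\})$, and Lemma 1 accounts for the factor $\log N$. ∎

**Proof of Theorem 5.** Let $T=2\lceil5N^{1/3}\rceil$. One trial has three steps.

1. Node 1 draws a hash function $h$ into $[10T]$ such that any two distinct elements collide with probability at most $1/(10T)$. It has an $O(\log N)$-bit description [16], which reaches all nodes in $O(\log N)$ rounds with high probability [3].
2. For $T$ rounds, each node $i$ sends the record $(i,x_i)$ to its partner, which stores it. We call $i$ the *origin* of the record.
3. Each node $w$ chooses a uniform class $\gamma_w\in[10T]$ and sends it to its partners for $T$ rounds. A partner replies only if it stores records of that class and they all have the same element $v$. It then returns $v$ with two distinct origins of these records, or with the only origin if there is just one.

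A node reports $v$ if it learns two distinct origins for $v$. Every reported element is therefore repeated.

Let $i\ne i'$ hold $v$. A step-2 call of $i$ or $i'$ is *spoiled* if its recipient also receives a different element of class $h(v)$. By a union bound over the other records, this has probability at most
$$NT\cdot\frac1N\cdot\frac1{10T}=\frac1{10}.$$
By Markov's inequality, more than half of $i$'s calls are spoiled with probability at most $1/5$, and likewise for $i'$. The $2T$ recipients are distinct except with probability $2T^2/N=o(1)$. So with probability at least $1/2$, there are disjoint sets $S$ and $S'$, each of $T/2$ nodes, that received unspoiled calls from $i$ and $i'$ respectively. Condition on such an outcome.

Node $w$ reports $v$ if $\gamma_w=h(v)$, it calls $S$ in the first half of step 3, and it calls $S'$ in the second half. Each of the last two events has probability at least $1-e^{-T^2/(4N)}\ge T^2/(8N)$. All three therefore occur with probability at least
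$$\frac1{10T}\Big(\frac{T^2}{8N}\Big)^2=\frac{T^3}{640N^2}\ge\frac1N.$$
These events are independent for different $w$. Hence a trial reports $v$ with probability at least $\frac12(1-1/e)>0.3$. After $O(\log N)$ independent trials, a union bound shows that all repeated elements are reported with high probability. ∎
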